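\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{notation*}{Notation}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\Sq}{\mathcal S}
\DeclareMathOperator{\LN}{LayerNorm}
\DeclareMathOperator{\SiLU}{SiLU}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\msoftmax}{msoftmax}
\DeclareMathOperator{\spn}{span}

\title{Exact Multiplication with LayerNorm and\\ the Functions of Attention-Only Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention heads are known to implement SiLU MLPs exactly. We ask which other MLPs can be removed from a transformer without error, once LayerNorm is counted as part of the model. We prove that three LayerNorms compute an exact square. We deduce that on normalized inputs, at any token lying on a cycle of the mask, attention-only transformers compute precisely the functions generated by sums, products, the sigmoid and $(1+t^2)^{-1/2}$. In particular, the GPT-2 and Llama architectures convert exactly into unmasked attention-only transformers of polynomial size. We also prove that the cycle is necessary: under a causal mask, no depth, width or number of heads lets a token compute its own SwiGLU MLP. Finally, we decide for both kinds of token which activations that are rational in $t$ and a sigmoid can be implemented.
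\end{abstract}

\section{Introduction}

\citet{huben} showed that a neuron with activation $a_1\SiLU(a_2t)$ is a masked attention head. Their aim was to bring MLPs within reach of the interpretability methods of \citet{elhage}, and the appeal of their conversion is that it is an identity. However, it misses the MLPs in common use. GPT-2 \citep{gpt2} uses a form of GeLU with a cubic inside the sigmoid, and Llama \citep{llama} uses SwiGLU \citep{shazeer}, which multiplies two features. The conversion also needs a special mask, which they remove only in a limit of infinite weights, and it treats LayerNorm as ignoring the row and column that they add. Later work shows that attention alone can approximate any continuous function on a compact set \citep{hu}, but this does not say which MLPs it can equal.

We ask that question, and find that the answer depends on LayerNorm and on whether the mask lets information leave a token and return to it. In Theorem \ref{thm:closure} we show that a token on such a cycle can multiply exactly. In Theorem \ref{thm:class} we determine all the functions that it can compute, and in Theorem \ref{thm:convert} we convert whole transformers, using one fixed mask and finite weights. We then show in Theorem \ref{thm:swiglu} that the cycle cannot be dropped. Finally, in Theorems \ref{thm:activations} and \ref{thm:never} we classify activation functions. The table shows which MLPs can always be implemented.

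\begin{center}
\begin{tabular}{l|c|c}
MLP & token on no cycle & token on a cycle\\ \hline
SiLU, $\tanh$, Mish & yes & yes\\
SwiGLU, the GeLU of GPT-2, $t^2$ & no & yes\\
ReLU, exact GeLU, softplus, $e^t$, $e^{-t^2}$ & no & no
\end{tabular}
\end{center}

LayerNorm has been used for computation before. \citet{ni} study it as a source of nonlinearity, \citet{akyurek} use it for approximate division, and \citet{merrill} use it to encode numbers as unit vectors. Among exact results, \citet{lai} relate transformers with ReLU in place of softmax to splines, and \citet{salishev} compile transformers into generic deep networks. We know of no earlier exact multiplication by softmax attention and LayerNorm, or description of the functions they generate.

\section{Background}

\begin{notation*}
Vectors are rows, $|\cdot|$ is the Euclidean norm, and $M_{n,k}$ is the space of real $n\times k$ matrices. We put
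\[
\sigma(t)=\frac1{1+e^{-t}},\qquad \rho(t)=\frac1{\sqrt{1+t^2}},\qquad \nu(z)=\frac z{\sqrt{1+|z|^2}}.
\]
We have $\SiLU(t)=t\sigma(t)$, and a SwiGLU neuron is $x\mapsto(a\cdot x)\SiLU(b\cdot x)$. The exact GeLU is $t\Phi(t)$, where $\Phi$ is the Gaussian distribution function. The GeLU of GPT-2 is $t\sigma(c_1t+c_3t^3)$ for certain $c_1,c_3>0$ \citep{gelu}. Softplus is $\log(1+e^t)$, and Mish \citep{mish} is $t(1-\sigma(-t)^2)/(1+\sigma(-t)^2)$.
\end{notation*}

LayerNorm \citep{ba} acts on each row $z\in\R^d$ by
\[
\LN(z)=\gamma\odot\frac{zC}{\sqrt{\epsilon+|zC|^2/d}}+\beta
=\sqrt d\,\gamma\odot\nu\big(zC/\sqrt{\epsilon d}\big)+\beta,
\]
where $C$ subtracts the mean and $\epsilon>0$. Taking $C=I$ gives RMSNorm, and all our results hold for it too. Within one transformer, $C$ and $\epsilon$ are fixed, while $\gamma$ and $\beta$ may vary between sublayers.

The input is a matrix $X\in M_{N,D}$ with rows $x_1,\dots,x_N$. We use tokens $0,\dots,N'$, where $N'\ge N$. Token $0$ is the bias token of \citet{huben}, tokens $1,\dots,N$ are \emph{input tokens}, and any others are \emph{blank}. We write $\tilde X$ for $X$ with zero rows added at the bias and blank tokens.

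\begin{definition}
A \emph{mask} is a $0/1$ matrix $\Lambda$, and token $i$ \emph{sees} token $j$ if $\Lambda_{ij}=1$. We assume that each token sees itself and token $0$, and that token $0$ sees nothing else. We call $j$ an \emph{ancestor} of $i$ if some chain of tokens, each seeing the next, leads from $i$ to $j$. Token $i$ is \emph{on a cycle} if $i$ and some $j\ne i$ are ancestors of each other.
\end{definition}

The causal mask has no cycles, and neither does the mask with which \citet{huben} implement a neuron.

\begin{definition}\label{def:model}
A \emph{head} is a map $h(Z)=\msoftmax(ZW_{QK}Z^T,\Lambda)ZW_{OV}$, where $\msoftmax$ takes the softmax of each row over the tokens it sees and is zero elsewhere. An \emph{attention-only transformer} with mask $\Lambda$ is a computation
\[
Z_0=\tilde XW_E+W_P,\qquad Z_{k+1}=\LN\Big(Z_k+\sum_l h_{k,l}(Z_k)\Big),
\]
of any finite depth, width and number of heads. A function of $X$ is \emph{computable at token $i$} if it is a linear function of row $i$ of the last $Z_k$ in some such transformer.
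\end{definition}

All heads share the mask $\Lambda$. Our impossibility proofs apply unchanged if each head has its own mask below $\Lambda$.

\begin{definition}
A \emph{unit vector} is a vector $w$ of functions of $X$ with $|w|=1$ identically. For a family $\mathcal W$ of unit vectors, $\E(\mathcal W)$ is the smallest set of functions that contains their entries and the constants, and is closed under sums, products, $f\mapsto\sigma(f)$ and $f\mapsto\rho(f)$.
\end{definition}

\section{Implementing Multiplication with LayerNorm}\label{sec:mult}

In this section we show that a token on a cycle can carry out all the operations defining $\E$.

The idea is that LayerNorm divides by the square root of a quadratic, and on a sphere that quadratic can be a perfect square. If $w=(w_1,w_\perp)$ is a unit vector, then
\begin{equation}\label{eq:boost}
(2w_1\pm1)^2+3|w_\perp|^2=(2\pm w_1)^2.
\end{equation}
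This is the classical fact that a Lorentz boost preserves the light cone. It lets LayerNorm divide exactly by $2\pm w_1$. Reciprocals then give squares, as in the identity of \citet{hua}, because
\[
\Big(\frac1{2+w_1}+\frac1{2-w_1}\Big)^{-1}=1-\frac{w_1^2}4.
\]
The cycle is needed so that one token can keep the data while another divides. To protect the kept data from LayerNorm, we store it on a sphere.

\begin{definition}
A \emph{register} is the real span of the entries of a unit vector. A \emph{quadratic form} in a register $V$ is a sum of products of two elements of $V$.
\end{definition}

The constants form a register, and a sum of registers is a register. Every constant is a quadratic form in every register.

In our constructions the rows have mean zero, $\beta=0$, and every entry of $\gamma$ is $\sqrt\epsilon$. After rescaling by $\sqrt{\epsilon d}$, LayerNorm is then exactly $\nu$. We split the mean-zero hyperplane into orthogonal blocks of sufficiently many coordinates, one for each token and one for the input. Token $i$ \emph{holds} $V$ if row $i$ is supported in block $i$ and its entries span $V$.

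\begin{lemma}\label{lem:start}
For any $A\in M_{D,D}$, one sublayer can make each input token $i$ hold the span of $(x_iA,1)/\sqrt{1+|x_iA|^2}$, and every other token hold the constants.
\end{lemma}

\begin{proof}
Let $W_E$ copy $x_i$ to the input block, and let row $i$ of $W_P$ be the first basis vector of block $i$. Any constant matrix of scores is then available. For an input token $i$, take two heads whose only nonzero score is a $1$, at $(i,i)$ and at $(i,0)$ respectively. Give them opposite matrices $W_{OV}$ that read only the input block. Their sum adds an arbitrary linear function of $x_i$ to row $i$ and changes no other row. We use it to erase the input block and leave $(1,\sqrt2\,x_iA)$ in block $i$. Now $\nu$ divides this row by $\sqrt2\sqrt{1+|x_iA|^2}$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that each token $j$ holds a register $V_j$, with $V_0=\R$. For each $i\ge1$, choose a quadratic form $s_i$ in $V_i$ and a vector $v_i$ with entries in
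\[
\sigma(s_i)V_i+\sum_{j:\,\Lambda_{ij}=1}V_j
\]
whose span contains a register. Then one sublayer can make each token $i\ge1$ hold $\spn(v_i/|v_i|)$, while token $0$ still holds $\R$.
\end{lemma}

\begin{proof}
Let $z_j$ be row $j$, and let $i$ see $n\ge2$ tokens. For any quadratic form $s$ in $V_i$, a matrix $W_{QK}$ supported on block $i$ gives the score $s$ at $(i,i)$ and $0$ everywhere else. Token $i$ then gives weight $\sigma(s-\log(n-1))$ to itself and $1/(e^s+n-1)$ to each other token it sees. Let $W_{OV}$ be a linear map $W$ from block $j$ to block $i$, where $i$ sees $j$. Subtract the head with the same $W_{OV}$ and with $W_{QK}=0$. The difference vanishes outside row $i$.

With $s=1$, the difference in row $i$ is a nonzero multiple of $z_jW$. With $j=i$ and $s=s_i+\log(n-1)$, it is $(\sigma(s_i)-1/n)z_iW$. Such pairs of heads can therefore cancel the skip connection and replace row $i$ by any linear image of $v=v_i$.

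Since $\spn(v)$ contains a register, some symmetric matrix $G$ satisfies $vGv^T=1$. In particular $v$ never vanishes. Choose $\delta>0$ with $I-\delta G$ positive definite, let $B=(I-\delta G)^{1/2}$, and replace the row by $vB/\sqrt\delta$. Then $1+|vB|^2/\delta=|v|^2/\delta$, so $\nu$ returns $vB/|v|$. As $B$ is invertible, this has the required span. Row $0$ is only multiplied by a nonzero constant.
\end{proof}

In particular, a token can keep its register, pass to a smaller one, copy a register that it sees, or add that register to its own. From now on, tokens that we do not mention keep their registers.

The next lemma extends the gate of \citet{huben} and needs no cycle.

\begin{lemma}\label{lem:gate}
Suppose that token $i\ge1$ holds $V$, that $s$ is a quadratic form in $V$, and that $A_1,\dots,A_k$ are rational functions with no pole in $[0,1]$. Then further sublayers can make it hold a register containing $V$ and every $A_l(\sigma(s))V$.
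\end{lemma}

\begin{proof}
Put $\tau=2\sigma(s/2)-1$. Then $\sigma(s)=(1+\tau)^2/(2+2\tau^2)$, and this expression lies in $[0,1]$ for every real $\tau$. So each $A_l(\sigma(s))$ is a rational function of $\tau$ that is bounded on $\R$. Write them all as $P_l(\tau)/Q(\tau)$, where $Q$ is monic of degree $2n$ with no real root and $\deg P_l\le2n$.

Let $w$ be a unit vector spanning $V$, and let $q=(\tau-a)^2+b^2$ be a factor of $Q$, so that $b\ne0$. Apply Lemma \ref{lem:step} to $v=(\tau-a,b)\otimes w$. The token now holds the span of $g\otimes w$, where $g=(\tau-a,b)/\sqrt q$. Because $|g|=1$, the function $s$ is still a quadratic form in this register, so the step can be repeated. After using each of the $n$ quadratic factors twice, the token holds $\sum_{j=0}^{2n}\tau^jQ(\tau)^{-1}V$.
\end{proof}

\begin{theorem}\label{thm:closure}
Suppose that every token holds a register and that token $i$ is on a cycle. Let $\mathcal W$ consist of unit vectors in the registers of its ancestors. Then further sublayers can make the register of $i$ contain any finite subset of $\E(\mathcal W)$, while every token's final register contains its initial one.
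\end{theorem}

\begin{proof}
By adding registers along chains, make $i$ hold a register $V$ that contains those of all its ancestors. In particular $1\in V$. Choose $j\ne i$ such that $i$ and $j$ are ancestors of each other. We can copy $V$ along a shortest chain to $j$, transform it there, and send the result along a shortest chain to be added at $i$. By Lemmas \ref{lem:step} and \ref{lem:gate}, this gives two moves that enlarge $V$:
\begin{enumerate}
\item for a vector $v$ over $V$ whose span contains $1$, adjoin $v/|v|$;
\item for $f\in V$, adjoin a register containing $\sigma(f)$.
\end{enumerate}
Each token overwritten by a move is an ancestor of $i$ and has $i$ as an ancestor, so we can restore it at the end by copying $V$ to it.

The first move with $v=(1,f)$ adjoins $\rho(f)$. Since $4fg=(f+g)^2-(f-g)^2$, it remains to adjoin the square of a nonzero $f\in V$. Rescaling $f$ and rotating a unit vector that spans $V$, we may assume that $f=w_1$ for a unit vector $w=(w_1,w_\perp)$ over $V$. Put
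\[
v^\pm=\big(2\pm w_1,\ 2w_1\pm1,\ \sqrt3\,w_\perp\big).
\]
The span of $v^\pm$ contains $1$, and $|v^\pm|=\sqrt2(2\pm w_1)$ by \eqref{eq:boost}. So the first move adjoins $1/(2\pm w_1)$ and the unit vectors
\[
w^\pm=\frac{(2w_1\pm1,\ \sqrt3\,w_\perp)}{2\pm w_1},
\qquad\text{which satisfy}\qquad 2\mp w^\pm_1=\frac3{2\pm w_1}.
\]
Rotate $(w^+,w^-)/\sqrt2$ to a unit vector $w'$ with $w'_1=(w_1^--w_1^+)/2$. Then
\[
2+w_1'=\frac32\Big(\frac1{2+w_1}+\frac1{2-w_1}\Big)=\frac6{4-w_1^2}.
\]
The same move applied to $w'$ adjoins $1/(2+w_1')=(4-w_1^2)/6$, and hence $f^2$.
\end{proof}

\begin{remark}\label{rem:size}
The registers can be kept small. Suppose that an operation has produced a multiple of $w_1$, for a unit vector $w$. The first move with $v=(\sqrt3,w_\perp)$ gives $(4-w_1^2)^{-1/2}$, and two multiplications give $r=\sqrt{4-w_1^2}$. Now $(w_1,r)/2$ is a unit vector, and we discard everything else that the operation created. If each operation is run on these two-dimensional registers and the constants, it takes $O(1)$ moves and leaves two new coordinates. A move takes $O(N')$ sublayers, or $O(1)$ if $i$ and $j$ see each other. So a program of $S$ operations costs depth, width and head count polynomial in $S$, $N'$ and the initial width.
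\end{remark}

\section{Converting Transformers to Attention-Only Form}

We now show that Theorem \ref{thm:closure} accounts for everything that attention can compute. The main point is that a softmax of any length can be rebuilt from sigmoids.

\begin{lemma}\label{lem:algebra}
Let $\E=\E(\mathcal W)$, and let $\Sq$ be the set of sums of squares of elements of $\E$.
\begin{enumerate}
\item[(a)] If $q-c\in\Sq$ for a constant $c>0$, then $q^{-1/2}\in\E$. In particular $\E$ is closed under LayerNorm.
\item[(b)] If $s_1,\dots,s_n\in\E$, then each entry of $\softmax(s)$ is the square of an element of $\E$.
\item[(c)] For each $f\in\E$ there is a constant $K>0$ with $K-f^2\in\Sq$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rescale so that $c=1$, and add one square at a time using $(q+f^2)^{-1/2}=q^{-1/2}\rho(fq^{-1/2})$.

(b) If $\pi=\softmax(s/2)$ has entries in $\E$, then so does $\pi/|\pi|$, by (a) and the identity $|\pi|^2=1/n+\sum_j(\pi_j-1/n)^2$. The squares of the entries of $\pi/|\pi|$ are those of $\softmax(s)$. So for each $n$ it suffices to prove membership in $\E$, which is clear for $n\le2$.

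For the inductive step, let $p=\softmax(s_1,\dots,s_n)$ and $g_j=\sigma(s_j-s_{n+1})$, and put
\[
a=\sum_jg_j,\qquad b=\sum_jp_j(1-g_j).
\]
Since $p_j(1-g_j)=g_je^{s_{n+1}}/\sum_{l\le n}e^{s_l}$, the longer softmax equals $(ap,b)/(a+b)$. Moreover $a+b=1+\sum_{j\ne l}g_jp_l$, and each $g_jp_l$ is a square. So $1/(a+b)\in\E$ by (a).

(c) The claim holds for constants and for entries of unit vectors. It holds for $\rho(f)$ and $\sigma(f)$ because $1-\rho(f)^2=(f\rho(f))^2$ and $1-\sigma(f)^2=\sigma(-f)(1+\sigma(f))$, and sigmoids are squares by (b). It passes to sums and products by
\begin{align*}
2K+2K'-(f+g)^2&=2(K-f^2)+2(K'-g^2)+(f-g)^2,\\
KK'-f^2g^2&=K'(K-f^2)+f^2(K'-g^2).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:class}
Let the rows of $X$ range over the unit sphere, and let token $i$ be on a cycle. The functions computable at $i$ are exactly those in
\[
\E\big(\{x_j: j\text{ is an input token and an ancestor of }i\}\big).
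\]
\end{theorem}

\begin{proof}
These functions are computable by Lemma \ref{lem:start} with $A=I$ and Theorem \ref{thm:closure}. Conversely, the rows of $Z_{k+1}$ at the ancestors of $i$ are obtained from the same rows of $Z_k$ by sums, products, softmax and LayerNorm. By Lemma \ref{lem:algebra} and induction, their entries lie in the stated set.
\end{proof}

We next convert transformers with MLPs, on unrestricted inputs.

\begin{definition}
An MLP is \emph{admissible} if it is built from constants, sums, products, $\sigma$ and $\rho$. An \emph{admissible transformer} $T$ has one of the forms
\begin{align*}
X_0&=\LN(X),& X_{k+1}&=\LN(X_k+S_k(X_k)),& T(X)&=X_m;\\
X_0&=X,& X_{k+1}&=X_k+S_k(\LN(X_k)),& T(X)&=\LN(X_m),
\end{align*}
called post-norm and pre-norm. Each $S_k$ is an admissible MLP or a sum of heads. These heads may have their own masks, biases and rotary position encodings.
\end{definition}

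This includes the GPT-2 and Llama architectures at any fixed context length.

\begin{theorem}\label{thm:convert}
Let $T$ be an admissible transformer. Suppose that every input token is on a cycle of $\Lambda$, and that $j$ is an ancestor of $i$ whenever a head of $T$ lets $i$ see $j$. Then there are an attention-only transformer with mask $\Lambda$ and final state $Z$, and a matrix $W_U$, such that rows $1,\dots,N$ of $ZW_U$ equal $T(X)$ for every $X\in M_{N,D}$. Its size is polynomial in $N'$ and the number of operations in $T$.
\end{theorem}

\begin{proof}
Let $A=C/\sqrt{\epsilon D}$, with $C$ and $\epsilon$ taken from $T$, and put $w(z)=(zA,1)/\sqrt{1+|zA|^2}$. Each LayerNorm of $T$ is an affine function of $w(z)$. Let $\E_i$ be generated by the unit vectors $w(x_j)$ at the input ancestors $j$ of $i$. We claim that row $i$ of $T(X)$ has entries in $\E_i$. In the post-norm case this follows from Lemma \ref{lem:algebra} by induction on the sublayer.

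In the pre-norm case we show by induction that $w(z)=(u,r)$ has entries in $\E_i$, where $z$ is row $i$ of $X_k$. By Lemma \ref{lem:algebra}, the next sublayer adds to $zA$ a vector $b$ over $\E_i$. This replaces $w(z)$ by $v/|v|$, where $v=(u+rb,r)$. Choose $K\ge1$ with $K-|b|^2\in\Sq$. The parallelogram law and $|u|^2+r^2=1$ give
\[
(2K+1)|v|^2-1=(2K-1)|u+rb|^2+|u+2rb|^2+2r^2(K-|b|^2)\in\Sq.
\]
So $1/|v|\in\E_i$ by Lemma \ref{lem:algebra}(a), which proves the claim.

Now start with Lemma \ref{lem:start}, and apply Theorem \ref{thm:closure} at each input token in turn. Different rows occupy different blocks, so one matrix $W_U$ reads all the outputs.

For the size, the recursion in Lemma \ref{lem:algebra}(b) uses $O(n^2)$ operations and one softmax of length $n-1$, hence $O(n^3)$ operations in all. The two-dimensional registers of Remark \ref{rem:size} express $K-|b|^2$ as a sum of at most $D+1$ available squares. That remark now gives the bound.
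\end{proof}

\begin{remark}
The constructions of Section \ref{sec:mult} work whatever token $0$ sees. For $N\ge2$, Theorem \ref{thm:convert} therefore holds with no masking and no blank tokens. To keep autoregressive evaluation, one can instead use the causal mask on the input tokens and give each a blank partner, the two seeing each other. A strictly causal mask also suffices if we insert pause tokens \citep{goyal} after each input token. Each move is then made by a fresh pause token, and the output is read at the last of them.
\end{remark}

\section{Masking Patterns Without Cycles}

Can a token multiply with no help from another token? We show that it cannot. In this section and the next, $D\ge2$, the rows of $X$ have norm one, and $i$ is an input token. We fix the other rows and put
\[
x_i=te+\sqrt{1-t^2}\,e',\qquad -1<t<1,
\]
for orthonormal vectors $e,e'$.

\begin{definition}
A \emph{circuit} is a finite computation that starts from $t$, $\sqrt{1-t^2}$ and constants, and uses sums, products, $\nu$ and softmax (including $\sigma$). The inputs of its softmaxes are its \emph{scores}. A \emph{freezing} is a $\Q$-linear map $\theta$, from the $\Q$-span of the scores and the real constants to $\R$, that fixes the constants. The \emph{frozen circuit} feeds each softmax the numbers $\theta(s)$ in place of its scores $s$, and is otherwise unchanged.
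\end{definition}

We use the following theorem of \citet{ax}. If power series $s_1,\dots,s_m\in t\C[[t]]$ are linearly independent over $\Q$, then $\C(t,s_1,\dots,s_m,e^{s_1},\dots,e^{s_m})$ has transcendence degree at least $m$ over $\C(t)$. \citet{marcotte} also apply Ax's theorem to attention, in a study of interpolation. The next lemma is a form of its familiar consequence that identities among exponentials hold formally.

\begin{lemma}\label{lem:freeze}
If two nodes of a circuit are equal as functions of $t$, then they remain equal under every freezing.
\end{lemma}

\begin{proof}
Choose scores $s_1,\dots,s_m$ that form a $\Q$-basis of the span of the scores modulo constants. Each score has the form $s=c+\sum q_js_j$ with $q_j\in\Q$. By induction, every node is algebraic over $\C(t,e^{s_1},\dots,e^{s_m})$. This includes the $s_j$, so Ax's theorem, applied to the $s_j-s_j(0)$, shows that $t,e^{s_1},\dots,e^{s_m}$ are algebraically independent.

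In each softmax, replace $e^s$ by $e^c\prod y_j^{q_j}$. The difference of the two nodes becomes a function $F(t,y)$ that is analytic on $(-1,1)\times(0,\infty)^m$ and algebraic over $\R(t,y)$. It vanishes when $y_j=e^{s_j(t)}$ for all $j$. If $F\ne0$, it satisfies an equation $\sum_kc_k(t,y)F^k=0$ with polynomial coefficients and $c_0\ne0$. Then $c_0(t,e^{s_1},\dots,e^{s_m})=0$, a contradiction. So $F=0$, and we set $y_j=e^{\theta(s_j)}$.
\end{proof}

The \emph{degree} of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

\begin{lemma}\label{lem:degree}
Suppose that $i$ is on no cycle, and let $z(t)$ be row $i$ at some sublayer of a frozen attention-only transformer. If a ratio of two polynomials of degree at most $k$ in $z$ is a nonzero rational function of $t$, then its degree is at most $k$.
\end{lemma}

\begin{proof}
The other ancestors of $i$ do not depend on $t$, and the attention weights are frozen. So $z$ is obtained from $(t,\sqrt{1-t^2})$ by a composition of affine maps and $\nu$.

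Let $L_k$ be the vector space of algebraic functions of $t$ all of whose complex branches are bounded by a constant times $(1+|t|)^k$. We claim that $z=u/r$, where $r>0$ on $(-1,1)$, and $r$ and the entries of $u$ lie in $L_1$. This holds initially with $r=1$, and affine maps preserve it. So does $\nu$, since $\nu(u/r)=u/\sqrt{r^2+|u|^2}$.

The given ratio therefore equals $f/g$ with $f,g\in L_k$ nonzero. Write it as $P/Q$ in lowest terms, and let $n=[\C(t,f,g):\C(t)]$. The field norms $\mathrm N(f)$ and $\mathrm N(g)$ are nonzero rational functions, and each is a product of $n$ branches. They are thus polynomials of degree at most $kn$. From $\mathrm N(f)Q^n=\mathrm N(g)P^n$ we get that $P^n$ divides $\mathrm N(f)$ and $Q^n$ divides $\mathrm N(g)$. Hence $\deg P,\deg Q\le k$.
\end{proof}

\begin{theorem}\label{thm:swiglu}
Let $f(x)=\sum_jc_j(a_j\cdot x)\SiLU(b_j\cdot x)$ be an output coordinate of a SwiGLU MLP. Suppose that $q(x)=\sum_jc_j(a_j\cdot x)(b_j\cdot x)$ is not a multiple of $|x|^2$, as holds for almost all weights. Then $f(x_i)$ is computable at token $i$ if and only if $i$ is on a cycle.
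\end{theorem}

\begin{proof}
A cycle suffices by Theorem \ref{thm:class}. Conversely, suppose that a transformer computes $f(x_i)$ at a token on no cycle. Take $e,e'$ to be eigenvectors of $q$ with different eigenvalues, so that $q(x_i)$ is a polynomial of degree two in $t$. Form one circuit containing both the transformer and $f$. The scores $b_j\cdot x_i$ lie in the real span of $t$ and $\sqrt{1-t^2}$, which contains no nonzero constant. So some freezing sends them all to $0$. By Lemma \ref{lem:freeze}, the frozen transformer computes $q(x_i)/2$. This contradicts Lemma \ref{lem:degree} with $k=1$.
\end{proof}

\begin{remark}
LayerNorm is as necessary as the cycle. Without it a frozen transformer is affine in $X$, so the same proof rules out $f$ under every mask. Nor does the obstruction disappear when the MLP is followed by its own normalization. For $D\ge3$, consider the sublayer $y=\nu(x+(x\cdot e_1)\SiLU(x\cdot e_1)e_3)$, with $e=e_1$ and $e'=e_2$. Freezing gives $y_3^2/y_2^2=t^4/(4-4t^2)$, which Lemma \ref{lem:degree} forbids at a token on no cycle.
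\end{remark}

\section{Classifying Activation Functions}

We call an activation $\alpha$ \emph{implementable at token $i$} if every output coordinate of every MLP $\alpha(x_iV_1)V_2$ is computable there. The following family contains SiLU, $\tanh$, Mish, the GeLU of GPT-2, $e^t$, $e^{-t^2}$ and all rational activations.

\begin{theorem}\label{thm:activations}
Let $\alpha(t)=R(t,\sigma(p(t)))$ be defined on $\R$, where $p$ is a nonconstant polynomial and $R(t,g)=P(t,g)/Q(t,g)$ is a real rational function in lowest terms.
\begin{enumerate}
\item[(a)] At a token on a cycle, $\alpha$ is implementable if and only if $Q$ has no zero in $\R\times[0,1]$.
\item[(b)] At a token on no cycle, $\alpha$ is implementable if and only if $Q$ has no zero in $\R\times[0,1]$, $R$ has the form $A(g)t+B(g)$, and either $\deg p\le2$ or $A$ and $B$ are constant.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency in (a).} We may assume that $Q>0$ on $\R\times[0,1]$. Let $\E$ be as in Theorem \ref{thm:class}, let $f\in\E$, and put $g=\sigma(p(f))$. By Lemma \ref{lem:algebra}, the functions $g$, $1-g$ and $K^2-f^2$ lie in $\Sq$ for some $K>0$. So do $K\pm f$, since $2K(K\pm f)=(K\pm f)^2+(K^2-f^2)$. By a theorem of \citet{handelman}, a polynomial that is strictly positive on a compact polytope with nonempty interior is a nonnegative combination of products of the affine functions defining its facets. Applying this to $Q-c$ on $[-K,K]\times[0,1]$, for small $c>0$, gives $Q(f,g)-c\in\Sq$. Hence $\alpha(f)\in\E$ by Lemma \ref{lem:algebra}(a), and Theorem \ref{thm:class} applies.

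\emph{Sufficiency in (b).} After Lemma \ref{lem:start}, the token holds a register containing $1$ and $x_i$. This settles the case of constant $A$ and $B$. Otherwise $p(a\cdot x_i)$ is a quadratic form in that register for every $a$, and we apply Lemma \ref{lem:gate} once for each neuron.

\emph{Necessity of the condition on $Q$.} Suppose that a transformer computes $\alpha(t)$. We show that $Q$ has no zero in $(-1,1)\times[0,1]$. The same argument for $\alpha(at)$ with $a$ large then covers $\R\times[0,1]$.

The output $F$ satisfies the circuit identity $F\cdot Q(t,\sigma(p))=P(t,\sigma(p))$. Extend $p$ to a $\Q$-basis of the span of the scores modulo constants. Let $\theta_r$ be the freezing that sends $p$ to $r$ and the other basis elements to $0$. Then $\theta_r(s)=c_s+q_sr$ with $q_s\in\Q$. Let $M$ be a common denominator of the $q_s$, and put $\eta=e^{r/M}$. Each frozen attention weight is a rational function of $\eta$ with no pole in $[0,\infty)$, as one sees by cancelling the lowest power of $\eta$ in its row. Since $\nu$ is analytic, the frozen output $H(t,\eta)$ is analytic near each point $(t_0,\eta_0)\in(-1,1)\times[0,\infty)$. Lemma \ref{lem:freeze} gives
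\[
H(t,\eta)\,Q(t,g(\eta))=P(t,g(\eta)),\qquad g(\eta)=\frac{\eta^M}{1+\eta^M},
\]
and this identity extends to a complex neighborhood of $(t_0,\eta_0)$. The map $\eta\mapsto g(\eta)$ is open, so every complex zero of $Q$ near $(t_0,g(\eta_0))$ is a zero of $P$. But $P$ and $Q$ have finitely many common zeros, and $Q$ has no isolated zero in $\C^2$. Hence $Q(t_0,g(\eta_0))\ne0$. This covers $0\le g<1$, and using $1/\eta$ covers $g=1$.

\emph{Necessity of the other conditions in (b).} Under $\theta_r$ the transformer computes $R(t,\sigma(r))$. By Lemma \ref{lem:degree}, this has degree at most one in $t$. It has no real pole, so it is affine in $t$. As $r$ is arbitrary, $R=A(g)t+B(g)$.

Now discard the tokens that are not ancestors of $i$, and consider the nonconstant differences $s-s'$ of two scores in one softmax of the transformer. Each is a polynomial of degree at most two in row $i$ at some sublayer. If one of them lies in $\Q p+\R$, then Lemmas \ref{lem:freeze} and \ref{lem:degree} give $\deg p\le2$.

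If none does, choose a real-valued $\Q$-linear map $\varphi$ that vanishes on $\Q p+\R$ and on none of these differences. Freeze by $\theta_r+\Omega\varphi$. The output is $R(t,\sigma(r))$ for every $\Omega$. As $\Omega\to\infty$, each softmax of the transformer concentrates on the scores that maximize $\varphi$. These scores differ by constants, so the limiting weights do not depend on $r$. By continuity, $R(t,\sigma(r))$ does not depend on $r$ either. Thus $A$ and $B$ are constant.
\end{proof}

For example, Mish is implementable under the causal mask, but the GeLU of GPT-2 needs a cycle because its $p$ is cubic. The Gaussian $e^{-t^2}$ is bounded and analytic, yet it is never implementable: it equals $g/(1-g)$ with $p=-t^2$, and this has a pole at $g=1$.

\begin{theorem}\label{thm:never}
ReLU, the exact GeLU and softplus are not implementable at any token, under any mask.
\end{theorem}

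\begin{proof}
Every node of a circuit is analytic, which excludes ReLU. Every node is also an elementary function in the sense of Liouville, and $\Phi$ is not \citep{rosenlicht}, which excludes GeLU. Finally, if $s=\log(1+e^t)$ were a node, we would have the circuit identity $\sigma(-s)=\softmax(0,0,t)_1$. The functions $s$ and $t$ are linearly independent modulo constants, so some freezing sends both to $0$. Lemma \ref{lem:freeze} would then give $1/2=1/3$.
\end{proof}

\section{Limitations}

The conversion in Theorem \ref{thm:convert} is polynomial but far from economical. It spends several sublayers on each multiplication, and it depends on the context length. It also assumes exact real arithmetic. We do not bound the rescalings that it uses, and they could make it unstable in floating point.

Our impossibility results concern exact equality on a continuum of inputs. They do not prevent approximation, or agreement on a finite set of token embeddings.

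Finally, although the transformer being converted may be pre-norm, the attention-only transformer is always post-norm, as in \citet{huben}. Lemma \ref{lem:degree} relies on this. At a token on no cycle, we have classified a family of activations but not all computable functions.

\section{Discussion}

At a token on a cycle, softmax attention and LayerNorm generate an explicit algebra of functions. This algebra is already closed under the MLPs of GPT-2 and Llama, so adding such MLPs can shorten a computation but cannot produce a new function. At a token on no cycle the same MLPs do produce new functions, and the exact GeLU does so under every mask.

The results also bear on interpretability. An attention-only transformer is often analyzed by fixing its attention patterns and treating the rest as linear, with LayerNorm set aside as a rescaling. In our squaring construction every attention pattern is constant, and LayerNorm does all of the nonlinear work. Such a model can evaluate any polynomial of its normalized inputs while its attention patterns never change. Whether trained models use LayerNorm in this way is an open empirical question.

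\end{document}
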